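# Minimax Rates for the Conditional Variance Treatment Effect with Unequally Smooth Nuisance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the effect of a treatment on the conditional variance can be estimated from observational data. The propensity score, the regression functions and the control variance have separate Hölder indices $\alpha,\beta,\nu\in(0,1]$. The effect has an arbitrary Hölder index, and the covariate density is unknown but bounded above and below. We first prove a minimax lower bound with an explicit exponent, valid for all such indices. Then we construct U-statistic estimators that match it up to logarithms whenever $\nu\le\beta$ or $\alpha\ge\beta/2$, and on a further explicit region. Finally, for all such indices, we determine exactly when the rate suggested by existing theory for mean effects and variance functions is attainable. The exponent is a max–min of five expressions, each of which is the true minimax exponent for some parameter values.

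## 1 Introduction

A treatment can make outcomes more predictable for some individuals and less so for others, and the conditional average treatment effect (CATE) does not record this. Park et al. (2021) introduced the conditional distributional treatment effect (CoDiTE) to describe such changes. They proposed U-statistic regression for estimating specific features of the conditional laws, with the variance as the main example. Their guarantees are consistency theorems without rates, so it is natural to ask how far any method could improve on them.

Existing minimax theory suggests an answer. Confounding can be removed by comparing a treated unit with a very close control. An unknown mean can be removed from a variance by differencing two very close units in the same arm. Close pairs are optimal for each task when the nuisance indices are at most one, so one expects the variance effect to have the slower of the two resulting rates. We call this the *pair rate*.

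However, a single pair cannot serve both purposes. We show exactly when this conflict makes the pair rate unattainable. We then show that the best remedy depends on which nuisance function is smoothest. It may use a third point to correct a mean or a propensity score, a third point to form further squared differences, or a second pair that can lie far beyond the typical spacing of the data.

### 1.1 Problem Set-Up: Hölder Model for Potential Outcomes

We observe $n$ independent copies of $(X,Z,Y)$, with covariates $X\in[0,1]^d$, treatment $Z\in\{0,1\}$ and outcome $Y=Y(Z)$. Under unconfoundedness, the conditional means and variances of the potential outcomes are
$$\mu_z(x)=\mathbb E[Y\mid X=x,Z=z],\qquad v_z(x)=\operatorname{Var}(Y\mid X=x,Z=z).$$
Our target is $U=v_1-v_0$. We write $e(x)=P(Z=1\mid X=x)$.

Distances are in the maximum norm. The Hölder norm $\|f\|_a$ adds the supremum norms of the derivatives up to order $k=\lceil a\rceil-1$ and the $(a-k)$-Hölder seminorms of those of order $k$. Fix $\alpha,\beta,\nu\in(0,1]$, $\gamma>0$ and $L\ge1$. The model $\mathcal P$ consists of the laws satisfying:

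- **design:** $X$ has a density on $[0,1]^d$ with values in $[1/2,2]$;
- **overlap and moments:** $1/4\le e\le3/4$ and $\mathbb E[Y^4\mid X,Z]\le L$;
- **smoothness:** $\|e\|_\alpha,\ \|\mu_0\|_\beta,\ \|\mu_1\|_\beta,\ \|v_0\|_\nu,\ \|U\|_\gamma\le L$.

Our loss is the precision of estimating heterogeneous distributional effects (Park et al., 2021, Definition 3.2). Its minimax risk is
$$\mathcal R_n=\inf_{\hat U}\sup_{P\in\mathcal P}\mathbb E\int(\hat U-U)^2\,dP_X .$$

### 1.2 Related Work & Summary of Contributions

Conditional U-statistics go back to Stute (1991). For distributional effects, Kallus & Oprescu (2023) obtain oracle rates when nuisance errors are small enough, and Jain & Luedtke (2026) prove local asymptotic optimality of a doubly robust estimator. We are concerned with nuisance functions too rough for such first-order arguments.

Minimax results in that range fall into two groups. The first concerns the CATE. Gao & Han (2020) treat arbitrary propensity scores. Kennedy et al. (2024) find the pointwise rate for Hölder propensity scores under conditions on the design, and Liu & Neykov (2026) treat global losses. Hou & Li (2026) find the pointwise exponent when the density is only bounded above and below.

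The second group concerns the variance in a single arm. Robins et al. (2008) use close pairs for a constant variance, and Shen et al. (2020) find the rate for a variance function when $d=1$. Dobriban et al. (2026) give two-scale estimators for a constant variance, and Aronow & Lopatto (2026) determine its minimax exponent under rough design.

For nuisance indices at most one, the rates in both groups have the form $n^{-2/(d\max\{\lambda_1,\lambda_2\})}$ of Definition 3.1. The index $s$ there is the sum of the propensity and baseline indices in the first group, and $2\beta$ in the second.

Our lower bound uses three ideas found in Aronow & Lopatto (2026): coupling the design density to the other nuisance functions, localising with weights whose squares sum to one, and reweighting the prior to cancel a normalising constant. It also uses the telescoping tensor construction of Smolyak (1963), and Assouad's lemma for mixtures as in Bonvini et al. (2023).

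**Summary of Contributions.** We give a lower bound that is polynomially larger than the pair rate on an explicit region, and show that the pair rate is attained everywhere else in our model. We match the new bound under the conditions of Theorem 3.2. To the best of our knowledge, the dependence of the risk on three separate nuisance indices has not been determined before. All proofs are in Appendix A.

## 2 Preliminaries

Constants depend only on $(d,\alpha,\beta,\nu,\gamma,L)$, and $n$ is large. We write $a\preceq b$ if $a\le(\log n)^Cb$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

### 2.1 Cut-Offs

For a dyadic cube $I$ of side $r$, let $cI$ be its concentric dilate. Its *cut-off* is a $[0,1]$-valued, $(1/r)$-Lipschitz function equal to one on $3I$ and zero outside $5I$.

Let $\Psi_r$ consist of the translates of $\prod_{l\le d}\cos(\pi x_l/r)\mathbf 1\{|x_l|\le r/2\}$ by $(r/2)\mathbb Z^d$, and set
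$$k_r(x,x')=\sum_{\psi\in\Psi_r}\psi(x)\psi(x').$$
Then $k_r(x,x)=1$, $|k_r|\le1$, and $k_r(x,x')=0$ when $\|x-x'\|\ge r$.

### 2.2 Three-Point Outcome Laws

A signed measure $\sigma$ on $\{-1,0,1\}$ is determined by its action on quadratic polynomials $f$. Define an operator $T$ by $(T\sigma)(f)=\sigma(f')$, so that $T^3=0$. The measure
$$P_{\mu,v}=\exp(\mu T+vT^2/2)\,\delta_0$$
has mass one, mean $\mu$ and variance $v$. For $(\mu,v)$ near $(0,1/2)$, its three probabilities are at least $1/5$.

Let $T_i$ act on the $i$th coordinate of signed measures on $\{-1,0,1\}^n$. These operators generate a commutative algebra $\mathcal A$, which we equip with the $\ell^1$ operator norm.

**Lemma 2.1.** *Let $P$ be a product law on $\{-1,0,1\}^n$ whose marginal probabilities are at least $1/5$, and let $q=\sum_{a,b}R_{ab}T_aT_b$. There are absolute constants $c,C>0$ such that $\|e^qP-P\|_1\le C\|R\|_F$ whenever the Frobenius norm satisfies $\|R\|_F\le c$.*

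## 3 The Minimax Exponent

**Definition 3.1.** Put
$$\rho=\frac2d+\frac1\gamma,\qquad s=\min\{2\beta,\alpha+\nu\},\qquad \bar\nu=\min\{\nu,2\beta\},$$
$$\bar\beta=\max\Big\{\beta,\frac{2\beta\nu}{2\beta+\nu}\Big\},\qquad m=\max\{\alpha,\bar\beta\}.$$
Define $\lambda=\max\{\lambda_1,\lambda_2,\min\{\lambda_3,\lambda_4,\lambda_5\}\}$, where
$$\lambda_1=\rho,\qquad \lambda_2=\frac{\rho+1/s}{2},\qquad \lambda_3=\frac{\rho+1/s+1/m}{2+(\alpha+2\bar\beta)/m},$$
$$\lambda_4=\frac{\rho+1/s+1/\bar\nu}{3+\alpha/\bar\nu},\qquad \lambda_5=\frac{\rho+2/s}{3}.$$

The usual regression rate is $n^{-2/(d\lambda_1)}$, and the pair rate is $n^{-2/(d\max\{\lambda_1,\lambda_2\})}$. We also need
$$\xi_3=\frac{1-(\alpha+2\bar\beta)\lambda}{m},\qquad \xi_4=\frac{1-(\alpha+\bar\nu)\lambda}{\bar\nu},\qquad \xi_5=\frac1s-\lambda,$$
together with $t_1=(\xi_5)_+$ and $t_2=(\min\{\xi_3,\xi_4,\xi_5\})_+$. Our estimators require one of two conditions:

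**(A)** $t_2\ge\xi_3$, and either $\nu\ge2\beta$ or $2(\alpha+\beta)\lambda\ge1$.

**(B)** $t_2\ge\min\{\xi_4,\xi_5\}$ and $(3\alpha+\bar\nu)\lambda\ge1$.

**Theorem 3.2.** *For all $\alpha,\beta,\nu\in(0,1]$, $\gamma>0$ and $d\ge1$,*
$$\mathcal R_n\ge(\log n)^{-C}\,n^{-2/(d\lambda)}.$$
*If (A) or (B) holds, then also $\mathcal R_n\le Cn^{-2/(d\lambda)}$.*

The next lemma gives simple sufficient conditions. Let
$$\rho_*=\frac{2}{\alpha+2\bar\beta}-\frac1s .$$

**Lemma 3.3.**

1. *We have $\lambda=\rho+t_1+t_2$ and $t_2\le t_1$.*
2. *The statements $\lambda>\max\{\lambda_1,\lambda_2\}$, $t_2>0$ and $\rho<\rho_*$ are equivalent.*
3. *Condition (A) or (B) holds if $\rho\ge\rho_*$, if $\nu\le\beta$, or if $\alpha\ge\beta/2$.*

Consequently, for all indices in our model, **the pair rate is attainable if and only if $\rho\ge\rho_*$**.

Henceforth $\varepsilon=n^{-1/(d\lambda)}$, and $[\ell]$ denotes the largest integer power of two not exceeding $\varepsilon^\ell$. We use the three lengths
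$$h=[1/\gamma],\qquad \eta=[\lambda]\asymp n^{-1/d},\qquad \delta=[\lambda+t_1].$$
A *window* is a dyadic cube of side $h$. Lemma 3.3 gives
$$nh^d\,\varepsilon^{d(t_1+t_2)}\asymp\varepsilon^{-2},\qquad \eta^2/\delta=o(h).\tag{1}$$
To interpret (1), note that a fraction of order $\varepsilon^{dt_1}$ of the observations have a neighbour within $\delta$. Of these pairs, a fraction $\varepsilon^{dt_2}$ will have the additional neighbours that make them useful, and each window needs $\varepsilon^{-2}$ useful pairs. Two questions remain:

**Q1** Why can the other observations not reveal the effect? (Section 4)

**Q2** How should the useful pairs be combined? (Section 5)

## 4 Lower Bound via Realisable Perturbations

### 4.1 Realisable Elements

A *field* is a tuple $\phi=(g,u,\mu_0,\mu_1,v)$ of functions on $\mathbb R^d$, with norm
$$\|\phi\|=\|g\|_\infty+\|u\|_\alpha+\|\mu_0\|_\beta+\|\mu_1\|_\beta+\|v\|_\nu .$$
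A small field and a small effect $\theta$ define a law $P_{\phi,\theta}$. Under it, $(X,Z)$ has density proportional to $e^{g(x)+zu(x)}$, and $Y$ has conditional law $P_{\mu_z(x),\,1/2+v(x)+z\theta(x)}$.

An *element* is an $\mathcal A$-valued function of $(x_i,z_i)_{i\le n}$. Define the elements
$$S(\phi)=\sum_i\Big(g(x_i)+z_iu(x_i)+\mu_{z_i}(x_i)T_i+\tfrac12v(x_i)T_i^2\Big),\qquad \mathsf D(f)=\sum_if(x_i)z_iT_i^2 .$$
Up to normalisation, the law of the sample is
$$e^{S(\phi)}\,e^{\mathsf D(\theta)/2}\,P_{0,1/2}^{\otimes n}.\tag{2}$$
We aim to cancel the second factor by averaging the first over a random field.

Call the design *regular* if, for every dyadic $r\in[\delta,\eta]$ and every dyadic cube $I$ of side $\eta^2/r$,
$$\#\{(a,b):a\ne b,\ x_a\in I,\ \|x_a-x_b\|\le2r\}\le(\log n)^3 .$$
In particular, cubes of side $\eta$ then contain $\preceq1$ points. An element is *tame* if its norm is $\preceq1$ on regular designs.

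**Definition 4.1.** An element $F$ is *realisable in* $B\subseteq\mathbb R^d$ if, for every $k$, there exist $k'$, an element $F_0$ and random fields $\phi_c$, $|c|\le(\log n)^{-k'}$, with the following properties. The fields do not depend on the data, vanish outside $B$, and have norm at most $(\log n)^{-k}$. Moreover,
$$\mathbb E\,e^{S(\phi_c)}=e^{F_0+cF}(1+r_c),$$
where $\|r_c\|$ is negligible, uniformly over $c$ and regular designs. We say that $F$ has *cost* $w\ge0$ if $\varepsilon^wF$ is realisable. For families of elements, all bounds are required to be uniform.

**Lemma 4.2.**

1. *If $\|\phi\|\preceq1$, then $S(\phi)$ is realisable in the support of $\phi$.*
2. *Suppose that $n^{O(1)}$ elements $F_j$ are realisable in sets $B_j$, and that each point lies in $\preceq1$ of these sets. Then any linear combination with coefficients of size $\preceq1$ is realisable in $\bigcup_jB_j$.*
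3. *If tame elements $F,F'$ are realisable in $B,B'$, then $FF'$ is realisable in $B\cup B'$.*

### 4.2 Hiding the Effect

**Lemma 4.3.** *Let $\vartheta$ be supported in a window $W$, bounded by one and $(C/h)$-Lipschitz. There is an element $\Pi$ of cost $1$ in $3W$ such that*
$$\mathsf D(\vartheta^2)-\Pi=\sum_{a,b}R_{ab}T_aT_b,\qquad \sup_{P\in\mathcal P}\mathbb E\big[\mathbf 1_{\mathrm{regular}}\|R\|_F^2\big]\preceq\varepsilon^{-2}.$$

The construction has two stages. Fluctuations at scale $\delta$ imitate the effect at isolated observations, but leave a trace on close pairs. Fluctuations at coarser scales, coupled to those pairs through the design density, then remove the trace from most of them. Together with Lemma 2.1, this answers Q1.

## 5 Upper Bound via U-Statistics on Clusters

### 5.1 Selecting Clusters

We distinguish four cases, and use any one that applies:

- **(a)** condition (A) with $\nu<2\beta$;
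- **(b)** condition (A) with $\nu\ge2\beta$;
- **(c)** condition (B) with $t_2\ge\xi_4$;
- **(d)** condition (B) with $t_2\ge\xi_5$.

Let $\tau=t_2$, except that $\tau=0$ in case (b) when $\alpha<\bar\beta$. Put $\eta_3=[\lambda+\tau]$. In case (b), also put
$$w=1-\alpha(\lambda+\tau),\qquad \ell'=\max\{\lambda,w/(2\beta)\},\qquad \ell''=\max\{w/\nu,\,2\lambda-\ell'\}.$$
*Blocks* are dyadic cubes of side $\eta_*$, where $\eta_*=\max\{\eta,[\ell'']\}$ in case (b) and $\eta_*=\eta$ otherwise.

Keep a $\mathrm{Poisson}(n/2)$ number of observations, returning $\hat U=0$ if this exceeds $n$. Give each of them one of seven colours at random. In each block, make the following selections, always taking the first available choice.

1. Choose a dyadic cube $Q$ of side $\delta$ containing a point of colour 1 and a point of colour 2. These are points 1 and 2.
2. Choose point 3, of colour 3, in the ancestor of $Q$ of side $\eta_3$.
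3. In case (b), choose controls 4 and 5, of colour 4, that share a dyadic cube of side $[\ell']$ inside the ancestor of $Q$ of side $[\ell'']$.
4. In the ancestor $I$ of $Q$ of side $\eta$, choose seven points of colour 5, seven treated points of colour 6 and seven controls of colour 7. These are the *helpers*.

A block is *good* if all the selections succeed.

### 5.2 U-Kernels

Let
$$\bar e=P(Z=1\mid X\in I),\quad \bar\mu_z=\mathbb E[Y\mid X\in I,Z=z],\quad \bar v=\operatorname{Var}(Y\mid X\in I,Z=0).$$
We first write the kernels as though these were known. Set $c_1=1/\bar e$, $c_0=-1/(1-\bar e)$, $\bar c=(c_0+c_1)/2$, and
$$\zeta_i=Z_i-\bar e,\qquad \omega_{zi}=1+c_z\zeta_i,\qquad \tilde Y_{zi}=\omega_{zi}(Y_i-\bar\mu_z).$$
Thus $\omega_{zi}=\mathbf 1\{Z_i=z\}/P(Z=z\mid X\in I)$. Our kernel is $G=G_1-G_0$, with $G_z$ defined as follows.

**Case (a).** Let $(i,j)=(3,2)$ if $\alpha\le\beta$, and $(i,j)=(2,3)$ otherwise. Then $G_z$ is the average, over the exchange of points 1 and 2, of
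$$\omega_{z1}\omega_{1-z,2}(Y_1-\bar\mu_z)^2-\tilde Y_{z1}\tilde Y_{z2}-\tilde Y_{z1}\tilde Y_{zi}\,(\omega_{1-z,j}-\omega_{zj}).$$

**Case (b).** Take
$$G_z=\tfrac12\,\omega_{z1}\omega_{z2}(3-2\omega_{z3})\big[(Y_1-Y_2)^2-(Y_4-Y_5)^2\big].$$

**Case (c).** With $V^z_{ij}=\omega_{zi}\omega_{zj}\big[\tfrac12(Y_i-Y_j)^2-\bar v\big]$, take
$$G_z=V^z_{12}(1+\bar c\,\zeta_3)+(\bar c-c_z)\big(V^z_{13}\zeta_2+V^z_{23}\zeta_1\big).$$

**Case (d).** Average the kernel of case (c) over the permutations of points 1, 2 and 3.

For $i\le3$, let $H_i$ be $Z_i$ times the coefficient of $Y_i^2$ in $G$.

**Lemma 5.1.** *In a good block, conditionally on the locations $x_i$ of the numbered points,*
$$\mathbb E\Big[G-\sum_{i\le3}H_iU(x_i)\Big]=O(\varepsilon),\qquad \mathbb E\sum_{i\le3}H_i=1+o(1).$$

### 5.3 Local Polynomial Regression

After multiplication by $\bar e^3(1-\bar e)^3$, both $G$ and $H_i$ are polynomials in $(\bar e,\bar\mu_0,\bar\mu_1,\bar v)$. Replace each monomial by a product over distinct helpers. Here a colour-5 treatment label stands for $\bar e$, an arm-$z$ outcome stands for $\bar\mu_z$, and half a squared difference of control outcomes stands for $\bar v$. This yields statistics $\hat G_B$ and $\hat H_{Bi}$ for each good block $B$.

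On a window, let $\varphi$ list the monomials of degree less than $\gamma$, in coordinates rescaled to the unit cube. Let $x_B$ be the centre of $B$, and let $x_{Bi}$ be the locations of its numbered points. Summing over the good blocks in the window, set
$$\Gamma=\sum_B\varphi(x_B)\sum_{i\le3}\hat H_{Bi}\,\varphi(x_{Bi})^\top,\qquad \hat U(x)=\varphi(x)^\top\Gamma^{-1}\sum_B\varphi(x_B)\hat G_B .$$
We clip $\hat U$ to $[-L,L]$, and set it to zero if $\Gamma$ is singular. This estimator attains the upper bound in Theorem 3.2.

## 6 Examples

### 6.1 One Index for the Outcomes

Suppose that $\nu=\beta$. The exponent is then determined for all $\alpha,\beta\in(0,1]$, and $s=\beta+\min\{\alpha,\beta\}$. The pair rate stops improving in $\alpha$ once $\alpha=\beta$. In contrast, $\rho_*>0$ exactly when $\alpha<2\beta$. So the propensity score must be twice as smooth as the outcome functions for the pair rate to hold for every $d$ and $\gamma$.

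### 6.2 A Smooth Control Variance

For $\nu\ge2\beta$ the pair rate does not depend on $\nu$, but the minimax rate can. Take $\alpha=1/8$ and $\beta=1/4$. As $\nu$ increases from $1/2$ to $1$, the threshold $\rho_*$ falls from $6/5$ to $10/19$. The gain comes from case (b), which borrows an estimate of $v_0$ from a second pair at distance much larger than $n^{-1/d}$.

### 6.3 Five Regimes

Take $(\alpha,\beta,\nu)=(0.2,\,0.5,\,0.86)$ and $d=40$, and let $\gamma$ vary. Substitution in Theorem 3.2 gives $\mathcal R_n=n^{-2/(d\lambda)+o(1)}$ with the following exponents.

| Range of $\rho$ | $\lambda$ | Kernel |
|---|---|---|
| $[1,\infty)$ | $\lambda_1=\rho$ | (a) |
| $[2/3,\,1]$ | $\lambda_2=(\rho+1)/2$ | (a) |
| $[39/251,\,2/3]$ | $\lambda_3=5(\rho+3)/22$ | (a) |
| $[1/10,\,39/251]$ | $\lambda_4=(43\rho+93)/139$ | (c) |
| $[4/73,\,1/10]$ | $\lambda_5=(\rho+2)/3$ | (d) |

In the first three rows, (A) holds because $\lambda\ge180/251>5/7$. In the last two, (B) holds because $\lambda\ge50/73$. Unlike the CATE exponent, $\lambda$ is not convex in $\rho$.

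## 7 Discussion & Conclusion

We have given a limit on the accuracy of every estimator of the conditional variance effect, including those based on U-statistic regression. With unequally smooth nuisance functions, several kinds of cluster compete, and the minimum in Definition 3.1 selects among them.

One region remains unresolved. If neither (A) nor (B) holds, which requires $\alpha<\beta/2$, $\nu>\beta$ and $\rho<\rho_*$, we prove only the lower bound. The bias terms $\eta^{2\alpha+2\beta}$ and $\eta^{3\alpha+\bar\nu}$ in the proof of Lemma 5.1 suggest that further regimes lie there.

We have not optimised the logarithmic factor, and our estimators use the smoothness indices. Nuisance indices above one, a known covariate density, and a CATE smoother than the regression functions are outside our results.

## A Proofs

### Proof of Lemma 2.1

Expand $q^j=\sum_{|k|=2j}a_kT^k$ over multi-indices $k$. Only $k\in\{0,1,2\}^n$ contribute. The density $T^kP/P$ is a product of independent, centred, uniformly bounded variables, one for each index in the support of $k$.

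Terms with different supports are therefore orthogonal in $L^2(P)$, and at most $4^j$ terms share a support. Hence $\|q^jP\|_1^2\le C^j\sum_ka_k^2$.

The $a_k$ are sums over disjoint groups of at most $(2j)!$ entries of $R^{\otimes j}$, so $\sum_ka_k^2\le(2j)!\,\|R\|_F^{2j}$. Since $\sqrt{(2j)!}\le2^jj!$, we obtain
$$\|e^qP-P\|_1\le\sum_{j\ge1}(C\|R\|_F)^j.\qquad\square$$

### Proof of Lemma 3.3

**Part 1.** Regard the $\xi_i$ as decreasing functions of $\lambda$, and note that
$$t_1+t_2=\max\{0,\ \xi_5,\ \xi_5+\min_i\xi_i\}.$$
The equations $\lambda-\rho=0$, $\lambda-\rho=\xi_5$ and $\lambda-\rho=\xi_5+\xi_i$ have solutions $\lambda_1$, $\lambda_2$ and $\lambda_i$. By monotonicity, Definition 3.1 gives the unique solution of $\lambda-\rho=t_1+t_2$. The inequality $t_2\le t_1$ is immediate.

**Part 2.** Since $s\le\alpha+\bar\nu\le\alpha+2\bar\beta$, we have $t_2>0$ exactly when $\xi_3>0$. By part 1, this is equivalent both to $\lambda>\max\{\lambda_1,\lambda_2\}$ and to $(\alpha+2\bar\beta)\max\{\lambda_1,\lambda_2\}<1$. Now $(\alpha+2\bar\beta)\lambda_2<1$ is the inequality $\rho<\rho_*$, and it forces $\rho<1/s$ and hence $\lambda_1<\lambda_2$.

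**Part 3.** If $t_2=0$, then $\xi_3\le0$, which gives (A). Assume that $t_2>0$. Part 1 gives $t_1\le\lambda$ and $t_2\le\lambda/2$, and we have $s(\lambda+t_1)=1$.

Suppose that $\nu\le\beta$, so that $s\le\beta+\min\{\alpha,\beta\}$. Then $2(\alpha+\beta)\lambda\ge2s\lambda\ge1$. Comparing numerators and denominators gives $\xi_3\le\xi_4$. Also,
$$m\xi_3=st_1-(\alpha+2\beta-s)\lambda\le(2s-\alpha-2\beta)t_1\le mt_1 .$$
Thus $t_2=\xi_3$, and (A) holds.

Suppose instead that $\alpha\ge\beta/2$. There are three possibilities.

- Let $t_2=\xi_3$. If $\nu\ge2\beta$, then (A) holds. Otherwise $m\le2\alpha$, so $1=(\alpha+2\beta)\lambda+mt_2\le2(\alpha+\beta)\lambda$, and again (A) holds.
- Let $t_2=\xi_4$. Then $1=(\alpha+\bar\nu)\lambda+\bar\nu t_2$ and $\bar\nu t_2\le\beta\lambda\le2\alpha\lambda$, so (B) holds.
- Let $t_2=\xi_5$. Then $1=s\lambda+st_2\le(\alpha+\bar\nu)\lambda+\beta\lambda$, so (B) holds. $\square$

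### Proof of Lemma 4.2

For part 1, take $\phi_c=c\phi$.

For part 2, add independent realising fields, multiplying $c$ by the appropriate coefficient in each. Only $\preceq1$ summands are non-zero at either of two given points. The norm of the sum therefore exceeds the largest individual norm by at most a power of $\log n$, which we absorb by increasing $k$. The expectations multiply, and $n^{O(1)}$ negligible relative errors combine to a negligible one.

For part 3, let $\phi_c$ and $\phi'_c$ be realising fields of half the required norm. Choose $c_*=(\log n)^{-C}$ so that both are defined for $|c|\le c_*$, and so that $c_*\|F\|,\ c_*\|F'\|\le1$ on regular designs. Put $\sigma=c_*/\log n$.

For $|c|\le\sigma^2$, draw a centred Gaussian pair $(N,N')$ with variances $\sigma^2$ and covariance $c$. Clip it to $[-c_*,c_*]^2$, obtaining $(\bar N,\bar N')$. Use the field $\phi_{\bar N}+\phi'_{\bar N'}$, with conditionally independent summands.

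We have $\|e^{\bar NF+\bar N'F'}\|\le e^2$, so the errors in the two given realisations remain negligible. By the Cauchy–Schwarz inequality and the Gaussian tail bound, removing the clipping changes the expectation of this exponential by $O(e^{-(\log n)^2/4})$. By commutativity,
$$\mathbb E\,e^{NF+N'F'}=\exp\big(\tfrac12\sigma^2(F^2+F'^2)+cFF'\big).$$
The right-hand side has a bounded inverse, so the errors are also negligible in relative terms. Definition 4.1 holds with baseline element $F_0+F_0'+\tfrac12\sigma^2(F^2+F'^2)$. $\square$

### Proof of Lemma 4.3

We nest the rules of Lemma 4.2 only to a bounded depth, so all bounds remain uniform. Costs add under products of tame elements, and an element of cost $w$ also has every larger cost.

Define
$$\mathsf N(f)=\sum_if(x_i),\qquad \mathsf E(f)=\sum_if(x_i)z_i,\qquad \mathsf M(f)=\sum_if(x_i)T_i,$$
$$\mathsf C(f)=\sum_if(x_i)z_iT_i,\qquad \mathsf B(f)=\sum_if(x_i)T_i^2 .$$
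For bounded $f$, the element $\mathsf N(f)$ has cost $0$. If $f$ is also $C\varepsilon^{-\ell}$-Lipschitz, the other four have costs $\alpha\ell$, $\beta\ell$, $\beta\ell$ and $\nu\ell$ respectively. All five are tame if the support of $f$ has diameter $O(\eta)$.

To bound $\|R\|_F^2$, it suffices to show that
$$\max_{a,b}|R_{ab}|\preceq1\ \text{ on regular designs},\qquad \mathbb E\sum_{a,b}|R_{ab}|\preceq\varepsilon^{-2}.\tag{3}$$

**Step 1: isolated points.** If $t_1=0$, take $\Pi=0$. Then (3) follows from (1).

Otherwise $\delta=[1/s]$. Put $\Theta_{ab}=z_aT_aT_b$ if $s=2\beta$, and $\Theta_{ab}=z_aT_b^2$ if not. In both cases $\Theta_{aa}=z_aT_a^2$. Writing $k_{ab}=k_\delta(x_a,x_b)$, let
$$\mathsf H(f,f')=\sum_{a,b}k_{ab}f(x_a)f'(x_b)\Theta_{ab}=\mathsf D(ff')+\sum_{a\ne b}k_{ab}f(x_a)f'(x_b)\Theta_{ab}.\tag{4}$$
This is the sum over $\psi\in\Psi_\delta$ of $\mathsf C(f\psi)\mathsf M(f'\psi)$ in the first case, and of $\mathsf E(f\psi)\mathsf B(f'\psi)$ in the second. It therefore has cost $1$ whenever $f$ and $f'$ are bounded and $(C/\delta)$-Lipschitz.

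Let $Q(i)$ be the dyadic cube of side $\delta$ containing $x_i$. Call $(i,i')$ a *close pair*, written $i\sim i'$, if $i\ne i'$ and $x_{i'}\in3Q(i)$. This relation is symmetric, and it holds whenever $i\ne i'$ and $k_{ii'}\ne0$. The expected number of close pairs in $W$ is $O(nh^d\varepsilon^{dt_1})$. So if $t_2=0$, the choice $\Pi=\mathsf H(\vartheta,\vartheta)$ satisfies (3).

**Step 2: kernels around a pair.** Assume now that $t_2>0$, and let $J=\lfloor t_2\log_2(1/\varepsilon)\rfloor$. Fix a dyadic cube $Q\subset W$ of side $\delta$. For $0\le j\le J$, let $\chi_j$ be the cut-off of the ancestor of $Q$ of side $2^{-j}\eta$. This ancestor exists because $t_2\le t_1$.

Put $\Delta_0=\chi_0$ and $\Delta_j=\chi_j-\chi_{j-1}$. On $3Q$ we have $\Delta_0=1$ and $\Delta_j=0$ for $j\ge1$.

Define $\tau_j$ by $\varepsilon^{\tau_j}=2^{-j}$, and let $w_j=1-\alpha(\lambda+\tau_j)$. Then $\mathsf E(\Delta_j)$ has cost $1-w_j$, and
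$$w_j\ge\bar\beta(2\lambda+t_2-\tau_j),\qquad w_j\ge\bar\nu(\lambda+t_2-\tau_j).\tag{5}$$
Indeed, both inequalities are affine in $\tau_j\in[0,t_2]$. At the endpoints they follow from $t_2\le\xi_3$, $t_2\le\xi_4$ and $\bar\nu\le2\bar\beta$.

If $\nu<2\beta$, define
$$K_j(x,x')=\sum_{k+l=J-j}\Delta_k(x)\chi_l(x').$$
If $\nu\ge2\beta$, let $\chi'$ and $\chi''$ be the cut-offs of the ancestors of $Q$ of sides $r'=[w_j/(2\beta)]$ and $r''=[w_j/\nu]$, and define
$$K_j(x,x')=\chi'(x)\chi'(x')+k_{r'}(x,x')\,(\chi''-\chi'^2)(x').$$
In this second case $s=2\beta$ and $1/\bar\beta=1/(2\beta)+1/\nu$. Hence (5) gives
$$\delta\le r'\le\min\{\eta,r''\},\qquad n(r')^d+n^2(r'r'')^d\le C2^{-(J-j)d}.\tag{6}$$
In particular, $r''\le C\eta^2/r'\le C\eta^2/\delta$.

In both cases $|K_j|\preceq1$ and $K_j=1$ on $3Q\times3Q$. Moreover, for $x\in3Q$,
$$n\int|K_j(x,\cdot)|+n\int|K_j(\cdot,x)|+n^2\iint|K_j|\preceq2^{-(J-j)d}.\tag{7}$$
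In the first case, (7) holds because $K_j(x,\cdot)=K_j(\cdot,x)=\chi_{J-j}$, and each summand of $K_j$ has support of volume $O(\eta^{2d}2^{-(J-j)d})$. In the second case it follows from (6).

**Step 3: an identity.** Define
$$\mathsf W_j=\sum_{b\ne c}K_j(x_b,x_c)T_bT_c,\qquad \kappa(x)=\sum_j\Delta_j(x)K_j(x,x),$$
$$\mathsf V_j=\sum_{b,c}\big(z_b\Delta_j(x_b)+z_c\Delta_j(x_c)\big)K_j(x_b,x_c)T_bT_c,$$
$$\mathsf O_Q=\sum_{a,b,c\ \mathrm{distinct}}\ \sum_j\Delta_j(x_a)K_j(x_b,x_c)\,z_aT_bT_c .$$
The function $\kappa$ equals one on $3Q$, is supported within $C\eta$ of $Q$, and satisfies $|\kappa|\preceq1$. Separating the terms with $a=b$ or $a=c$ in the product $\mathsf E(\Delta_j)\mathsf W_j$ gives
$$\mathsf O_Q=\sum_j\big(\mathsf E(\Delta_j)\mathsf W_j-\mathsf V_j\big)+2\mathsf D(\kappa).$$
Combining this with (4), we obtain
$$\mathsf A_Q:=\mathsf H(1,\kappa)+\frac12\sum_j\big(\mathsf E(\Delta_j)\mathsf W_j-\mathsf V_j\big)=\sum_{a\ne b}k_{ab}\kappa(x_b)\Theta_{ab}+\frac12\mathsf O_Q.\tag{8}$$
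The weighted pair count
$$\mathsf P_Q=\frac12\sum_{i\sim i',\ x_i\in Q}\vartheta(x_i)\vartheta(x_{i'})=\frac12\big[\mathsf N(\vartheta\mathbf 1_Q)\,\mathsf N(\vartheta\mathbf 1_{3Q})-\mathsf N(\vartheta^2\mathbf 1_Q)\big]$$
has cost $0$ in $3Q$. We take
$$\Pi=\mathsf H(\vartheta,\vartheta)-\sum_{Q\subset W}\mathsf P_Q\mathsf A_Q .$$

**Step 4: the remainder.** By (4) and symmetry, summing over ordered close pairs,
$$\mathsf D(\vartheta^2)-\Pi=\frac12\sum_{i\sim i'}\vartheta(x_i)\vartheta(x_{i'})\Big[\mathsf A_{Q(i)}-k_{ii'}(\Theta_{ii'}+\Theta_{i'i})\Big].$$
Since $\kappa=1$ at both points, (8) shows that the bracket equals
$$\sum_{a\ne b,\ \{a,b\}\ne\{i,i'\}}k_{ab}\kappa(x_b)\Theta_{ab}+\frac12\mathsf O_{Q(i)}.\tag{9}$$
We let $R$ collect these coefficients. Condition on $x_i$ and $x_{i'}$, and consider the expected sum of the absolute coefficients in (9).

- The first sum contributes $\preceq n\delta^d(1+n\eta^d)\preceq\varepsilon^{dt_1}\le\varepsilon^{dt_2}$.
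- In the terms of $\mathsf O_{Q(i)}$ with $\{b,c\}=\{i,i'\}$, the sum over $j$ telescopes to $\chi_J(x_a)$. These terms contribute $O(2^{-Jd})$.
- For the other terms, fix $j$. The indices are distinct, so the expectation factorises. The sum over $a$ gives $O(2^{-jd})$, because $\Delta_j$ vanishes at $x_i$ and $x_{i'}$ when $j\ge1$. By (7), the sum over $b,c$ gives $\preceq2^{-(J-j)d}$.

The total is $\preceq\varepsilon^{dt_2}$. Multiplying by the expected number of close pairs and using (1) proves the second half of (3).

For the first half, fix an entry of $R$. A close pair can contribute to it only if the pair lies within $C\eta^2/\delta$ of the points indexing that entry. A regular design has $\preceq1$ such pairs. Given the pair and the entry, any remaining summation index in (9) belongs to a point within $C\eta$ of the pair, and there are $\preceq1$ such points. This proves (3).

**Step 5: the cost.** Call a factor depending on $Q$ *local at side* $r$ if it is tame, depends on $Q$ only through its ancestor $I$ of side $r$, and attains its cost in $CI$.

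Suppose that $F^1,\dots,F^k$, with $k\le3$, are local at sides $C\eta^2/\delta\ge r_1\ge\dots\ge r_k\ge\delta$, and that their costs add up to at most one. Then
$$\sum_Q\mathsf P_Q\prod_{i\le k}F^i_{I_i(Q)}=\sum_{I_1}F^1_{I_1}\sum_{I_2\subseteq I_1}F^2_{I_2}\cdots\sum_{Q\subseteq I_k}\mathsf P_Q\tag{10}$$
has cost $1$. To see this, apply parts 2 and 3 of Lemma 4.2 from the inside out. The supports in each sum have bounded overlap. Each inner sum is tame, because $I_1$ meets $\preceq1$ close pairs. By (1), all the supports lie in $3W$.

It remains to write the left-hand expression in (8) as a sum of $\preceq1$ such products.

*The term $\mathsf H(1,\kappa)$.* The function $\kappa$ is a sum of terms $\Delta_j\Delta_k\chi_l$ or $\Delta_j\chi''$. For each such term $f$, the element $\mathsf H(1,f)$ has cost $1$ and is local at the smallest side involved.

*The other terms when $\nu<2\beta$.* With sums over $k+l=J-j$,
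$$\mathsf W_j=\sum\big[\mathsf M(\Delta_k)\mathsf M(\chi_l)-\mathsf B(\Delta_k\chi_l)\big],$$
$$\mathsf V_j=\sum\big[\mathsf C(\Delta_j\Delta_k)\mathsf M(\chi_l)+\mathsf M(\Delta_k)\mathsf C(\Delta_j\chi_l)\big].$$
Every factor here is local, as is $\mathsf E(\Delta_j)$. The terms of $\mathsf W_j$ cost at most $\beta(2\lambda+t_2-\tau_j)$ and $\nu(\lambda+t_2-\tau_j)$, and both are at most $w_j$ by (5). The terms of $\mathsf V_j$ cost at most $\beta(2\lambda+t_2)\le w_0\le1$.

*The other terms when $\nu\ge2\beta$.* Put $\mathsf G(f)=\sum_{\psi\in\Psi_{r'}}\mathsf M(\psi)\mathsf M(f\psi)$. Then
$$\mathsf W_j=\big[\mathsf M(\chi')^2-\mathsf G(\chi'^2)\big]+\big[\mathsf G(\chi'')-\mathsf B(\chi'')\big].$$
Both brackets have cost $w_j$, and the first is local at side $r'$. The two terms of the second need not be tame individually, but their difference is
$$\sum_{b\ne c}k_{r'}(x_b,x_c)\chi''(x_c)T_bT_c .$$
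This is tame by (6) and regularity, so the second bracket is local at side $r''$.

Finally, $\mathsf V_j$ is a linear combination of $\mathsf C(\Delta_j\chi')\mathsf M(\chi')$ and the two sums
$$\sum_{\psi\in\Psi_{r'}}\big[\mathsf C(\Delta_j\psi)\mathsf M(f\psi)+\mathsf M(\psi)\mathsf C(\Delta_jf\psi)\big],\qquad f\in\{\chi'^2,\chi''\}.$$
Every product has cost $1$, because all sides are at least $\delta=[1/(2\beta)]$. Discard the products that vanish identically. If $2^{-j}\eta\ge r'$, each whole sum is local at the smaller of the sides of $\Delta_j$ and $f$. If $2^{-j}\eta<r'$, only boundedly many $\psi$ matter, and they can be indexed relative to the ancestor of side $r'$. Each remaining product then consists of two local factors.

Thus (10) applies to every term, and $\Pi$ has cost $1$ in $3W$. $\square$

### Proof of Theorem 3.2: Lower Bound

We first show that the design is regular with probability $1-o(1)$, uniformly over $\mathcal P$. Let $k=\lceil\log n\rceil$. A given cube of side $\eta$ contains $k$ points with probability at most $C^k/k!$. For given $r$ and $I$, the same bound holds for the probability of $k$ disjoint pairs of the kind counted in the definition of regularity.

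This bound is negligible, so a union bound excludes all these events. Each pair graph then has maximum degree $O(k)$ and no matching of size $k$. It therefore has $O(k^2)$ edges, as required.

In each window $W$, place a rescaled copy $\vartheta_W$ of a fixed smooth bump, and let $\Pi_W$ be given by Lemma 4.3. Take fields $\phi^W_c$ realising $\varepsilon\Pi_W$ with norm at most $1/\log n$, independently over $W$. Let $c_n=(\log n)^{-K}$, where $K$ is a large constant. For binary vectors $\sigma=(\sigma_W)$, put
$$\theta_\sigma=c_n\varepsilon\sum_W\sigma_W\vartheta_W^2,\qquad \phi_\sigma=\sum_W\phi^W_{-c_n\sigma_W/2}.$$
Both $\|\theta_\sigma\|_\gamma$ and $\|\phi_\sigma\|$ are $o(1)$. So every law $P_{\phi_\sigma,\theta_\sigma}$ belongs to $\mathcal P$ and has effect exactly $\theta_\sigma$.

Let $\Lambda_\sigma$ be the average of the unnormalised measure (2) over $\phi_\sigma$. Its normalisation $\bar\Lambda_\sigma$ is a mixture of the laws $P_{\phi,\theta_\sigma}^{\otimes n}$. The mixing distribution is the law of $\phi_\sigma$ reweighted by $\big(\int e^g(1+e^u)\big)^n$, which has the same support.

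Suppose that $\sigma'$ is obtained from $\sigma$ by changing $\sigma_W$ from 0 to 1. For each fixed $(x_i,z_i)_{i\le n}$ with regular design, independence and Definition 4.1 give
$$\Lambda_{\sigma'}=(1+r)\exp\Big(\frac{c_n\varepsilon}2\sum_{a,b}R_{ab}T_aT_b\Big)\Lambda_\sigma,$$
where $\|r\|$ is negligible.

Let $E$ be the event that the design is regular and $c_n\varepsilon\|R\|_F\le1/\log n$. For large $K$, Lemma 4.3 and Markov's inequality show that $E$ has probability $1-o(1)$ uniformly over $\mathcal P$, and hence under both mixtures.

For fixed $(x_i,z_i)_{i\le n}$, the measure $\Lambda_\sigma$ is a positive mixture of product laws to which Lemma 2.1 applies. Integrating over $E$ gives
$$\big\|\Lambda_{\sigma'}|_E-\Lambda_\sigma|_E\big\|_1=o(1)\,\Lambda_\sigma(E).$$
The two laws conditioned on $E$ are thus $o(1)$ apart in total variation, and so are $\bar\Lambda_\sigma$ and $\bar\Lambda_{\sigma'}$.

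Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighbouring laws on an $M$-dimensional hypercube are within $1/2$ in total variation, then every estimator has worst-case expected Hamming error at least $M/4$. Here $M=h^{-d}$.

Given $\hat U$, estimate $\sigma_W$ by the nearer of the two candidate effects in $L^2(W)$. Each mistake contributes at least a constant times $c_n^2\varepsilon^2h^d$ to the loss, because the density is at least $1/2$. Hence $\mathcal R_n\ge c\,c_n^2\varepsilon^2$. $\square$

### Proof of Lemma 5.1

Write $u_i=e(x_i)-\bar e=O(\eta^\alpha)$ and $\pi_{zi}=\mathbb E\,\omega_{zi}=1+c_zu_i$. In every case, $\mathbb E\sum_iH_i$ is a polynomial in the $u_i$ with bounded coefficients and constant term one. This gives the second claim.

Subtracting $\sum_iH_iU(x_i)$ has the effect of replacing $v_1$ by $v_0$ in $\mathbb EG$. We make this replacement and bound $\mathbb EG$, using $\delta^{2\beta}+\delta^{\alpha+\nu}=O(\varepsilon)$ throughout.

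**Case (a).** The variances contribute
$$\tfrac12(\pi_{11}\pi_{02}-\pi_{01}\pi_{12})\big(v_0(x_1)-v_0(x_2)\big)=O(\delta^{\alpha+\nu}).$$
For the means, fix $z$, and put $r_i=\mu_z(x_i)-\bar\mu_z=O(\eta^\beta)$ and $q_i=\pi_{1-z,i}-\pi_{zi}=O(\eta^\alpha)$. Before symmetrisation, the means contribute
$$\pi_{z1}\pi_{z2}(r_1^2-r_1r_2)+\big(q_2r_1^2-q_jr_1r_i\big)+O(\eta^{2\alpha+2\beta}).$$
The last term is $O(\varepsilon)$ by (A). Symmetrisation turns $r_1^2-r_1r_2$ into $(r_1-r_2)^2/2=O(\delta^{2\beta})$.

If $\alpha\le\beta$, the middle term is $q_2r_1(r_1-r_3)$. Otherwise it is $(q_2-q_3)r_1^2+q_3(r_1^2-r_1r_2)$. After symmetrisation, either is
$$O\big(\varepsilon^{(\alpha+2\beta)\lambda+mt_2}+\delta^{2\beta}\big)=O(\varepsilon),$$
since $t_2\ge\xi_3$.

**Case (b).** Since $\tau\le\lambda$, we have $\eta^2=O(\eta_3)$. The expected weight in either arm is therefore
$$\pi_{z1}\pi_{z2}(3-2\pi_{z3})=1+c_z(u_1+u_2-2u_3)+O(\eta^{2\alpha})=1+O(\eta_3^\alpha).$$
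Up to an error $O(\delta^{2\beta})$, both weights multiply the same quantity,
$$\tfrac12\big[v_0(x_1)+v_0(x_2)-v_0(x_4)-v_0(x_5)-(\mu_0(x_4)-\mu_0(x_5))^2\big].$$
This is $O(\varepsilon^{\nu\ell''}+\varepsilon^{2\beta\ell'})=O(\varepsilon^w)$. The bias is thus $O(\delta^{2\beta}+\eta_3^\alpha\varepsilon^w)=O(\varepsilon)$.

**Case (c).** The three expected weights in arm $z$ add up to
$$\pi_{z1}\pi_{z2}(1+\bar cu_3)+(\bar c-c_z)\pi_{z3}(\pi_{z1}u_2+\pi_{z2}u_1),$$
which expands to
$$1+\bar c(u_1+u_2+u_3)+c_0c_1(u_1u_2+u_1u_3+u_2u_3)+c_z^2(3\bar c-2c_z)u_1u_2u_3.\tag{11}$$
Only the last term depends on $z$, so the two totals differ by $O(\eta^{3\alpha})$.

Let $v_*=(v_0(x_1)+v_0(x_2))/2$. The law of total variance gives $v_*-\bar v=O(\eta^{\bar\nu})$. The bracket in $V^z_{12}$ has mean $v_*-\bar v+O(\delta^{2\beta})$. The other two brackets have means $v_*-\bar v+O(\eta_3^{\bar\nu})$, and their weights are $O(\eta^\alpha)$. The bias is therefore
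$$O\big(\eta^{3\alpha+\bar\nu}+\delta^{2\beta}+\eta^\alpha\eta_3^{\bar\nu}\big)=O(\varepsilon),$$
by (B) and $t_2\ge\xi_4$.

**Case (d).** Here $t_2=t_1$, so all three points lie in $Q$ and the means contribute $O(\delta^{2\beta})$. The variances contribute $\sum_ia_i(v_0(x_i)-\bar v)$, where the $a_i$ are polynomials in $u_1,u_2,u_3$.

By (11), $\sum_ia_i=O(\eta^{3\alpha})$. By symmetry of the kernel, $a_i-a_j=O(\delta^\alpha)$. Centring the $a_i$ and the $v_0(x_i)$ at their averages bounds the contribution by $O(\eta^{3\alpha+\bar\nu}+\delta^{\alpha+\nu})=O(\varepsilon)$. $\square$

### Proof of Theorem 3.2: Upper Bound

The Poisson sample size exceeds $n$ with exponentially small probability, and the loss is bounded. We may therefore work with a Poisson sample, in which distinct colours and distinct blocks are independent.

In case (b), the definitions and $t_2=(\xi_3)_+$ give
$$\lambda-t_1\le\ell''\le\ell'\le\lambda+t_1,\qquad \ell'+\ell''-2\lambda=(w/\bar\beta-2\lambda)_+=t_2-\tau .$$
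So in all cases $\eta_*=O(\eta^2/\delta)=o(h)$.

The first selection succeeds with probability of order $n^2\delta^d\eta_*^d$. Given $Q$, the remaining selections are independent. The second has probability of order $\varepsilon^{d\tau}$, the third, where required, of order $\varepsilon^{d(t_2-\tau)}$, and the fourth of order one. Every block is therefore good with probability of order $n^2\delta^d\eta_*^d\,\varepsilon^{dt_2}$. By (1), the expected number of good blocks in a window is of order $N=\varepsilon^{-2}$.

Given success and the numbered points, the helpers are independent draws from the laws defining $\bar e$, $\bar\mu_z$ and $\bar v$. Hence the conditional means of $\hat G_B$ and $\hat H_{Bi}$ are those of Lemma 5.1 multiplied by $\bar e^3(1-\bar e)^3\asymp1$. The $\hat H_{Bi}$ are bounded. The statistic $\hat G_B$ is quadratic in the outcomes, so it has a bounded conditional second moment.

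It follows that
$$\mathbb E\Gamma=\sum_Bp_B\,\varphi(x_B)\varphi(x_B)^\top+O(N\eta_*/h),$$
where the sum runs over all blocks in the window and $p_B\asymp N(\eta_*/h)^d$. By convergence of Riemann sums, the smallest singular value of $\mathbb E\Gamma$ is at least $cN$. The entries of $\Gamma$ have variance $O(N)$. Chebyshev's inequality then gives $\|\Gamma^{-1}\|\le C/N$ outside an event of probability $O(1/N)$.

Let $\varphi^\top b$ be the Taylor polynomial of $U$ on the window, which approximates $U$ to within $O(h^\gamma)=O(\varepsilon)$. Consider
$$D=\sum_{B\ \mathrm{good}}\varphi(x_B)\Big(\hat G_B-\sum_i\hat H_{Bi}\,\varphi(x_{Bi})^\top b\Big).$$
By Lemma 5.1, $D$ has mean $O(N\varepsilon)$. By independence of the blocks, its entries have variance $O(N)$.

Before clipping, $\hat U-\varphi^\top b=\varphi^\top\Gamma^{-1}D$. Clipping cannot increase the error, and it bounds the error on the exceptional event. Therefore, uniformly in $x$ and $P\in\mathcal P$,
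$$\mathbb E\big(\hat U(x)-U(x)\big)^2\le C\big(\varepsilon^2+N^{-1}\big)\le C\varepsilon^2 .$$
Integrating against $P_X$ completes the proof. $\square$
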